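# How Interpolation Distorts Learned Dynamics: The Spectrum of Kernel EDMD in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel extended dynamic mode decomposition (EDMD) estimates the Koopman operator of a dynamical system, and its eigenvalues are read as decay rates and frequencies. The method was designed for high-dimensional states, yet it has not been known where its eigenvalues lie in that regime when it interpolates the data. We locate them for arbitrary stationary dynamics observed through independent snapshot pairs. Our condition on the kernel covers Gaussian, Laplace, random features and neural tangent kernels on the sphere, at polynomial sample sizes. The spectrum has two parts: *(i)* a *bulk*, in which each training pair plants one eigenvalue equal to the alignment of its two states, and *(ii)* *outliers*, which solve an explicit nonlinear eigenvalue problem. As a consequence, benign overfitting does not carry over to operator learning. One-step forecasts are consistent while two-step forecasts and relaxation rates need not be, and a random rotation can be learned as an unstable system. A closed-form leave-one-out correction removes these effects. We also treat short trajectories, where recording one more step can erase the leading non-trivial eigenvalue.

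## 1 Introduction

A common way to learn a dynamical system is to estimate its Koopman operator, which maps an observable to its expected value one step later. The eigenvalues of this operator encode time scales, oscillations and stability. EDMD [25] estimates them by least squares, and its kernel version [26, 14] was introduced to handle high-dimensional states. Both return eigenvalues that do not belong to the system, and much work has gone into detecting them [8, 17, 19].

Kernel EDMD performs one kernel regression per observable, and without a ridge each regression interpolates its targets. A separate literature shows that, in high dimension, such interpolation is often harmless [2, 11, 18]. Those results concern an independent test point. The spectrum instead depends on predictions at the *successors of the training states*, each of which is correlated with a training input. This leaves a basic question open: does benign overfitting extend to the spectrum of the learned operator and, if not, where do the eigenvalues go?

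We answer this question without assuming that the Koopman operator is compact or normal, or that it preserves the reproducing kernel Hilbert space. In high dimension the kernel splits into a part that the data resolve and a remainder that serves only to memorize. The learned operator is then governed by two objects:

1. The *resolved features* $\psi$. On the sphere, these are the polynomials up to a degree set by the sample size.
2. The *alignment* $\gamma(x,x')$ of a state and its successor in the remaining features. This is the fraction of the residual memorized at $x$ that reappears in the prediction at $x'$.

We prove the following results.

- For snapshot pairs $(x_i,x_i')$, all but a vanishing fraction of the eigenvalues match the numbers $\gamma(x_i,x_i')$. Away from these, the eigenvalues are the points where an explicit matrix function $M(\lambda)$ is singular (Theorem 1). We also find the limit of the forecast at every fixed horizon, with a necessary and sufficient condition for consistency (Theorem 2).
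- For isotropic walks with a variable step length, one-step forecasts are consistent, but relaxation times are overestimated, possibly by an arbitrarily large factor. Reversible dynamics have learned spectral radius at most $1+o(1)$, whereas random rotations can have learned spectral radius bounded away from one from above (Corollaries 5.2 and 5.3).
- A leave-one-out correction with no tuning parameter removes the effect of $\gamma$ (Theorem 3).
- For short trajectories with concentrated alignments, we again identify the bulk and the outliers (Theorem 4). Here the estimator fails even for a walk with constant step length (Corollary 6.1).

An interpolating estimator can thus have vanishing one-step error and still report the wrong dynamics, by an amount that we compute exactly.

## 2 Related work

**Koopman operator learning.** Korda and Mezić [16] show that EDMD converges to a Galerkin projection when the sample size grows with the dictionary fixed, and they obtain weak spectral convergence along subsequences as the dictionary grows. Kostic et al. [17] prove sharp eigenvalue rates for principal component and reduced rank regression. Their analysis is restricted to compact normal operators and to estimators that are regularized away from interpolation. For the interpolating estimator, Köhne et al. [15] bound the prediction error for deterministic systems through the fill distance, which is small only with exponentially many samples in the dimension. To our knowledge, no earlier result locates the eigenvalues of this estimator at polynomial sample sizes.

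**Spurious eigenvalues.** Spectral pollution is usually attributed to projecting onto a subspace that is not invariant [19], or to a mismatch between the kernel and the data distribution [17]. Residual methods detect it a posteriori [8, 7]. Sensor noise is another known source of bias [12]. The effect studied here occurs with exact observations and with an invariant resolved subspace.

**Interpolation and leave-one-out analysis.** The approximation of a high-dimensional kernel matrix by a low-rank part plus a multiple of the identity is due to [10, 11, 18], and our kernel assumption is modeled on [18]. Bombari and Mondelli [5] factor the influence of a training sample into its leave-one-out residual times a *feature alignment*. For random and NTK features, they prove that this alignment concentrates at a query sharing coordinates with the sample. We use their factorization, and we need an approximation that holds in operator norm for all queries and all target vectors at once. Our correction is analogous to jackknife instrumental variables [1], and the bias for trajectories resembles that of dynamic panel regression [20]. Locating outliers through a low-rank determinant is standard in random matrix theory [4].

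## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Psi^+$ for the pseudo-inverse. Limits are taken as $N\to\infty$. The state space, dynamics and kernel may depend on $N$, while the constants $c,C>0$ do not. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(1)$ means that the norm vanishes in probability, and $O(1)$ that it is at most a constant w.h.p.

**Setting.** Consider a Markov chain, possibly deterministic, with invariant law $\mu$. Let $(x,x')$ be one transition with $x\sim\mu$. The Koopman operator is $(\mathcal Kg)(x)=\mathbb E[g(x')\mid x]$.

We observe $N$ trajectories $x_{i,0},\dots,x_{i,L}$. The list $X$ contains the $n=NL$ states $x_{i,s}$ with $s<L$, and $X'$ contains their successors. For $L=1$ we speak of snapshot pairs and write $(x_i,x_i')$.

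**Kernel EDMD.** Given a kernel $\hat k$ and a ridge $\tau\ge0$, set $G=\hat k(X,X)+\tau I$. The estimator is
$$(\hat{\mathcal K}g)(x)=\hat k(x,X)\,G^{-1}g(X').$$
It interpolates when $\tau=0$. Its non-zero eigenvalues are those of the $n\times n$ matrix
$$W=\hat k(X',X)\,G^{-1},$$
and its $t$-step forecast is
$$(\hat{\mathcal K}^tg)(x)=\hat k(x,X)\,G^{-1}W^{t-1}g(X').\tag{3.1}$$
Under our assumptions, $G$ is invertible w.h.p.

## 4 The EDMD matrix and feature alignment

Consider snapshot pairs. For $Y\in\mathbb R^N$, let $f=\hat k(\cdot,X)G^{-1}Y$, and let $f_{-i}$ be the same regression without sample $i$.

**Lemma 4.1.** *If $G\succ0$, then*
$$(WY)_i=f_{-i}(x_i')+W_{ii}\big(Y_i-f_{-i}(x_i)\big),\qquad Y_i-f_{-i}(x_i)=\frac{(G^{-1}Y)_i}{(G^{-1})_{ii}}.$$

For $\tau=0$, the first identity is Lemma 4.1 of [5] at the query $x_i'$, and $W_{ii}$ is the feature alignment of $x_i'$ with $x_i$. The second is the classical leave-one-out formula. Appendix B proves both.

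The lemma suggests the form of $W$. If overfitting is benign, $f_{-i}$ should behave like least squares on the resolved features. Let $\Psi$ and $\Psi'$ have rows $\psi(x_i)^\top$ and $\psi(x_i')^\top$, and let $\Gamma$ be the diagonal matrix of alignments. We then expect
$$W\approx W_0:=\Psi'\Psi^++\Gamma(I-\Psi\Psi^+).\tag{4.1}$$
The first term is ordinary EDMD with dictionary $\psi$. The second carries each memorized residual into the next step. Proposition C.4 proves (4.1) in operator norm.

The lemma also shows how to remove the second term. The matrix
$$W^{\rm loo}:=W-\operatorname{diag}\!\Big(\frac{W_{ii}}{(G^{-1})_{ii}}\Big)G^{-1}\tag{4.2}$$
satisfies $(W^{\rm loo}Y)_i=f_{-i}(x_i')$. Once $W$ and $G^{-1}$ are available, it costs $O(N^2)$ operations.

## 5 Main results for snapshot pairs

**Assumption 1 (Data).** The trajectories are independent, each starts from $\mu$, and $L$ is fixed.

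**Assumption 2 (Kernel).** We have $k(x,y)=\psi(x)^\top\Lambda\psi(y)+\langle\xi(x),\xi(y)\rangle$, where $\psi(x)\in\mathbb R^D$, $\mathbb E_\mu[\psi\psi^\top]=I$, $\Lambda$ is symmetric, and $\xi$ takes values in a separable Hilbert space. Moreover:

1. $\sup_x\|\psi(x)\|^2\log N=o(N)$ and $N\lambda_{\min}(\Lambda)\to\infty$.
2. $\sup_x\big|\|\xi(x)\|^2+\tau-1\big|\to0$ and $N\|\mathbb E_\mu[\xi\otimes\xi]\|\to0$.
3. $N\log N\;\mathbb E\max_{i\ne j}\langle\xi(y_i),\xi(y_j)\rangle^2\to0$ for independent $y_1,\dots,y_{2N}\sim\mu$.

The first condition says that $\psi$ can be learned from $N$ samples. The others say that $\xi$ is spread over many more than $N$ directions. The constant $1$ is a normalization, since multiplying the kernel and the ridge by a common factor leaves $W$ unchanged. None of the conditions involves the dynamics.

**Assumption 3 (Dictionary).** Either $\hat k=k$, or
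$$\hat k(x,y)=\frac1p\sum_{j=1}^p\langle\phi(x,w_j),\phi(y,w_j)\rangle,\qquad p\ge N\log^3N.$$
Here the $w_j$ are i.i.d. and independent of the data, $\mathbb E\hat k=k$, and $\|\phi(x,w)\|^2$ has sub-exponential norm at most $C$ for every $x$.

The second case is EDMD with a random dictionary that is over-parameterized by a polylogarithmic factor. Our running example is the following *spherical model*.

**Lemma 5.1.** *Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$. Let $d^{\ell+\delta}\le N\le d^{\ell+1-\delta}$ for a fixed integer $\ell\ge1$ and a fixed $\delta>0$. Let $k(x,y)=\sum_{j\ge0}c_j\langle x,y\rangle^j$ with fixed summable $c_j\ge0$. Suppose that $c_0,\dots,c_\ell>0$, that $\sum_{j>\ell}c_j>0$, and that $\tau=o(N/d^\ell)$.*

*Then, after normalization, Assumption 2 holds with $\psi$ an orthonormal basis of the polynomials of degree at most $\ell$. Moreover, $\langle\xi(x),\xi(y)\rangle=\gamma(\langle x,y\rangle)+o(1)$ uniformly, where*
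$$\gamma(t)=\frac{\sum_{j>\ell}c_jt^j}{\tau+\sum_{j>\ell}c_j}.\tag{5.1}$$

Gaussian and Laplace kernels qualify for every $\ell$. Let $\sigma$ be a non-affine Lipschitz activation whose Hermite coefficients $\mu_0,\dots,\mu_\ell$ are non-zero, and let $w\sim\mathcal N(0,I)$. Then the random features $\sigma(w^\top x)$ qualify with $c_j=\mu_j^2$. The NTK features $(\sigma(w^\top x),\sigma'(w^\top x)x)$ qualify with $c_j=(j+1)\mu_j^2$.

In the rest of this section $L=1$. Let $\gamma=\gamma(x,x')\in[-1,1]$ be any symmetric function such that $\gamma_i:=\gamma(x_i,x_i')$ satisfies
$$\max_i|\gamma_i-\langle\xi(x_i),\xi(x_i')\rangle|=o(1).$$
One can always use the inner product itself, clipped to $[-1,1]$. In the spherical model we use (5.1). Define
$$A=\mathbb E\big[\psi(x)\psi(x')^\top\big],\qquad M(\lambda)=\mathbb E\left[\frac{\psi(x)\big(\lambda\psi(x)-\psi(x')\big)^\top}{\lambda-\gamma(x,x')}\right].\tag{5.2}$$
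The matrix $A$ is the Galerkin projection of $\mathcal K$ onto the span of $\psi$. It is what EDMD with dictionary $\psi$ returns from infinite data.

Consider a deterministic compact set in $\mathbb C$, which may depend on $N$ but stays bounded. We say that it *avoids the bulk* if, almost surely, $|\lambda-\gamma|\ge c$ on the set. We call it *regular* if, in addition, $\|M(\lambda)^{-1}\|\le C$ on the set for all large $N$.

**Theorem 1 (Spectrum).** *Let Assumptions 1–3 hold with $L=1$.*

*(a) The eigenvalues of $W$ can be ordered so that*
$$\frac1N\sum_{i=1}^N\big|\lambda_i(W)-\gamma(x_i,x_i')\big|^2=o(1).$$

*(b) A regular set contains no eigenvalue of $W$, w.h.p.*

*(c) If a closed disk avoids the bulk and has a regular boundary, then w.h.p. it contains as many eigenvalues of $W$ as zeros of $\det M$, counting multiplicities.*

*(d) If $\{\lambda\}$ avoids the bulk and $\sigma_{\min}(M(\lambda))\to0$, then $\sigma_{\min}(\lambda I-W)=o(1)$.*

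In the spherical model, part (a) says that the eigenvalue histogram records only how far the training states moved. It concentrates on the real line even for invertible deterministic dynamics, whose true spectrum lies on the unit circle.

Parts (b) and (c) describe the remaining eigenvalues. Part (d) explains the need for regularity: where $M$ degenerates, a vanishing perturbation of $W$ creates an eigenvalue.

If $\gamma$ is constant, then $M(\lambda)=(\lambda I-A)/(\lambda-\gamma)$, and the outliers are the Galerkin eigenvalues. Otherwise, each transition is reweighted by $1/(\lambda-\gamma)$. For real $\lambda$ above the bulk, this favors transitions that barely move.

To describe forecasts, set $A_s=\mathbb E[\gamma^s\psi(x)\psi(x')^\top]$ and $\Sigma_s=\mathbb E[\gamma^s\psi(x)\psi(x)^\top]$. Define $B_0=I$ and
$$B_t=AB_{t-1}+\sum_{s=1}^{t-1}\big(A_sB_{t-1-s}-\Sigma_sB_{t-s}\big).\tag{5.3}$$

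**Theorem 2 (Forecasts).** *Under the assumptions of Theorem 1, fix $t\ge1$. Let $g=\psi^\top a$ with $a$ deterministic and $\|a\|\le1$, and let $\tilde x\sim\mu$ be an independent test point. Then*
$$(\hat{\mathcal K}^tg)(\tilde x)=\psi(\tilde x)^\top B_ta+o(1).$$
*Moreover, $\|B_t-A^t\|\to0$ for every $t$ if and only if $\|A_s-\Sigma_sA\|\to0$ for every $s\ge1$.*

Since $B_1=A$, the limiting one-step forecast does not depend on $\gamma$. It equals $\mathcal Kg$ whenever the span of $\psi$ is invariant, so one-step overfitting is benign. The first discrepancy is $B_2-A^2=A_1-\Sigma_1A$.

**Theorem 3 (Correction).** *Under the assumptions of Theorem 1, $W^{\rm loo}=\Psi'\Psi^++o(1)$. Theorems 1 and 2 hold with $W$ replaced by $W^{\rm loo}$, also in (3.1), and with $\gamma$ replaced by $0$. In particular, $M(\lambda)=I-A/\lambda$ and $B_t=A^t$, and the spectral radius is at most $1+o(1)$.*

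The corrected estimator therefore recovers the Galerkin approximation. By (5.1), a diverging ridge $\tau=o(N/d^\ell)$ does so too, whereas a fixed ridge only rescales $\gamma$.

We now evaluate these limits. An *isotropic walk* moves to $x'=\rho x+\sqrt{1-\rho^2}\,\zeta$. Here $\zeta$ is a uniform unit vector orthogonal to $x$, and $\rho\in[0,1)$ is drawn independently from a fixed law. The spherical harmonics of degree $j$ span a space of dimension $D_j$. They are Koopman eigenfunctions, with eigenvalue $\mathbb E\rho^j+o(1)$.

**Corollary 5.2.** *In the spherical model with fixed $\tau$, consider an isotropic walk with non-constant $\rho$. Let $\gamma_{\max}$ be the essential supremum of $\gamma(\rho)$.*

*(a) For a linear observable $g$ of unit variance, the one-step forecast is consistent. The two-step forecast converges to $\mathcal K^2g+\operatorname{Cov}(\rho,\gamma(\rho))\,g$, and this covariance is strictly positive.*

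*(b) For $1\le j\le\ell$, the equation*
$$\mathbb E\left[\frac{\lambda-\rho^j}{\lambda-\gamma(\rho)}\right]=0$$
*has at most one solution $\hat\lambda_j>\gamma_{\max}$, and it has one if $\mathbb E\rho^j>\gamma_{\max}$. Whenever it exists, $\hat\lambda_j>\mathbb E\rho^j$, and every small enough fixed disk around $\hat\lambda_j$ contains exactly $D_j$ eigenvalues of $W$ w.h.p.*

This bias has the opposite sign to Galerkin error, which can only lower the leading eigenvalues of a reversible chain [21].

For example, let $\rho=0$ with probability $\epsilon$, which is a jump, and let $\rho=r$ otherwise. Then
$$\mathbb E\rho=(1-\epsilon)r,\qquad\hat\lambda_1=(1-\epsilon)r+\epsilon\gamma(r).$$
Take $\tau=0$, $r=e^{-ah}$ and $1-\epsilon=e^{-bh}$, where $h$ is the lag time. The true relaxation rate is $a+b$. The estimated rate $-h^{-1}\log\hat\lambda_1$ tends to $a$ as $h\to0$, because $\gamma(r)\to1$. At short lags, the estimator misses the jumps entirely.

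**Corollary 5.3.** *(a) Under the assumptions of Theorem 1, if the chain is reversible, then the spectral radius of $W$ is at most $1+o(1)$.*

*(b) In the spherical model, let $\tau=0$, $\sum_jjc_j<\infty$ and $d$ be even, and identify $\mathbb R^d$ with $\mathbb C^{d/2}$. Let $x'=e^{\mathrm i\theta}x$, where $\theta$ is uniform on $\{\vartheta,-\pi/2\}$ and independent of $x$. For every small enough fixed $\vartheta>0$, at least $d/2$ eigenvalues of $W$ converge to a point of modulus $1+\vartheta/5+O(\vartheta^2)>1$. The same conclusion holds for a deterministic, invertible, measure-preserving map.*

Part (b) also bears on over-parameterized policy evaluation, whose target iteration is governed by the same matrix $W$. The convergence theorem of [6] assumes that some sub-multiplicative norm of $W$ is at most one. For independent transitions, this can fail even when the states are drawn from the invariant law.

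**Proof sketch.**

*Step 1: Separating the pairs.* A decoupling argument shows that the $\xi$-part of the kernel acts only within a pair, up to $o(1)$ in operator norm (Lemma C.2).

*Step 2: Removing the resolved part.* The $\psi$-part of the kernel matrix diverges, so it cannot be treated as a perturbation. However, $W_0\Psi=\Psi'$, which makes it cancel exactly in $(W-W_0)G$. This gives (4.1) (Proposition C.4).

*Step 3: Passing to eigenvalues.* Since $W_0$ is not normal, closeness in norm does not suffice. For the bulk, we use that $W$ is close in Frobenius norm to the Hermitian matrix $\Gamma$. For the outliers, we express the determinant and resolvent of $\lambda I-W_0$ through an empirical version of $M(\lambda)$ (Lemma C.5).

## 6 Main result for trajectories

For $L>1$, a state is aligned with every other state of its trajectory. We consider the case in which these alignments concentrate.

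**Assumption 4 (Alignments along a trajectory).** We have $\tau=0$. There are constants $\eta_0=1,\eta_1,\dots,\eta_L$ such that
$$\max_{i,s,t}\big|\langle\xi(x_{i,s}),\xi(x_{i,t})\rangle-\eta_{|s-t|}\big|=o(1).$$
The matrix $S=(\eta_{|s-t|})_{0\le s,t<L}$ is positive definite.

Set $S'=(\eta_{|s+1-t|})_{0\le s,t<L}$. For a stationary trajectory $x_0,\dots,x_L$, define
$$M(\lambda)=\sum_{s,t=0}^{L-1}\big[(\lambda S-S')^{-1}\big]_{st}\;\mathbb E\Big[\psi(x_s)\big(\lambda\psi(x_t)-\psi(x_{t+1})\big)^\top\Big].\tag{6.1}$$
A set now avoids the bulk if $\|(\lambda S-S')^{-1}\|\le C$ on it. Regularity is defined as before.

**Theorem 4.** *Let Assumptions 1–4 hold. The empirical eigenvalue distribution of $W$ converges weakly, in probability, to the uniform distribution on the $L$ zeros of $\det(\lambda S-S')$, counted with multiplicity. Parts (b)–(d) of Theorem 1 hold with $M$ given by (6.1).*

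These $L$ zeros are the characteristic roots of the order-$L$ autoregression fitted to the autocorrelations $\eta_t$. Unlike for pairs, constant alignments no longer protect the outliers.

**Corollary 6.1.** *In the spherical model with $\tau=0$, consider the isotropic walk with constant $\rho=r\in(0,1)$. Its linear observables have Koopman eigenvalue $r$. There is $\epsilon>0$ such that, w.h.p., the disk $\{|\lambda-r|\le\epsilon\}$ contains exactly $d$ eigenvalues of $W$ when $L=1$, and none when $L=2$.*

**Proof sketch.** The approximation (4.1) persists, with $\Gamma$ block diagonal and with least squares replaced by generalized least squares. The argument for the outliers is unchanged. For the bulk, $\Gamma$ is no longer Hermitian, so we use instead that it is annihilated by a fixed polynomial.

**Discussion.** In Corollary 6.1 the second dataset contains the first, so additional correct data destroy a consistent estimate. The memorizing features act as a random effect shared along a trajectory. The fit therefore compares the innovation at one step with the features of later states, which depend on that innovation. Theorem 3 is not claimed in this setting, although it applies if one keeps a single pair from each trajectory.

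## 7 Conclusions

We have determined the spectrum of kernel EDMD in the high-dimensional regime where each regression on independent samples overfits benignly. Most eigenvalues are memorized alignments. The others solve a reweighted Galerkin equation, which can give wrong time scales or false instabilities. For snapshot pairs, leaving out one sample per row recovers the Galerkin approximation. The error of that approximation itself is not affected.

Two regimes remain outside the analysis. One is a single long trajectory. The other is the critical scaling $N\asymp d^\ell$, where the kernel does not separate into resolved and unresolved features.

## A Additional notations and remarks

We treat both sampling schemes together. For pairs, set $S_i=1$ and $S_i'=\gamma_i$. For trajectories, set $S_i=S$ and $S_i'=S'$. In both cases $cI\preceq S_i\preceq CI$ and $\|S_i'\|\le C$. Uniformly in $i,s,t$,
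$$\begin{aligned}(S_i)_{st}&=\langle\xi(x_{i,s}),\xi(x_{i,t})\rangle+\tau\mathbf 1_{s=t}+o(1),\\(S_i')_{st}&=\langle\xi(x_{i,s+1}),\xi(x_{i,t})\rangle+o(1).\end{aligned}\tag{A.1}$$
Let $\mathbf S,\mathbf S'$ be the corresponding block-diagonal matrices.

Let $\tilde X$ consist of $N$ independent test points from $\mu$. The matrices $\Psi,\Psi',\tilde\Psi$ contain the features $\psi$ of $X,X',\tilde X$ in their rows, and $\Pi=\Psi\Psi^+$. Define
$$\Gamma=\mathbf S'\mathbf S^{-1},\qquad U=\Psi'-\Gamma\Psi,\qquad\Psi^\#=(\Psi^\top\mathbf S^{-1}\Psi)^{-1}\Psi^\top\mathbf S^{-1},\qquad W_0=\Gamma+U\Psi^\#.$$
For pairs, this agrees with (4.1).

Let $\mathbf K$ and $\hat{\mathbf K}$ be the Gram matrices of $k$ and $\hat k$ on the concatenated list $(X,X',\tilde X)$. Then $\mathbf K=\boldsymbol\Psi\Lambda\boldsymbol\Psi^\top+T$, where $\boldsymbol\Psi$ stacks $\Psi,\Psi',\tilde\Psi$ and $T$ is the Gram matrix of $\xi$.

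We use three standard facts.

**(F1)** [23, Theorem 6.1.1] Let $Z_i$ be independent centered complex $D\times D$ matrices with $\|Z_i\|\le b$. Let $v$ bound both $\|\sum\mathbb EZ_iZ_i^*\|$ and $\|\sum\mathbb EZ_i^*Z_i\|$. Then
$$\mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2v\log(2D)}+\tfrac b3\log(2D).$$

**(F2)** Let $Z_i$ be independent positive semi-definite $m\times m$ matrices. Set $v=\|\sum\mathbb EZ_i\|$ and $b=\log(2m)\,\mathbb E\max_i\|Z_i\|$. Then
$$e:=\mathbb E\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\le C(\sqrt{bv}+b).$$
This is the argument of [22]. Symmetrization, the matrix Rademacher bound [23, Theorem 4.1.1], and $\|\sum Z_i^2\|\le\max_i\|Z_i\|\,\|\sum Z_i\|$ give $e\le C\sqrt{b(v+e)}$.

**(F3)** [13] If $\Gamma$ is Hermitian and $W$ is any matrix of the same size, their eigenvalues can be ordered so that
$$\sum_i|\lambda_i(W)-\lambda_i(\Gamma)|^2\le2\|W-\Gamma\|_F^2.$$

### A.1 Spherical harmonics

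See [9] for the following facts. The dimensions $D_j$ increase with $j$, and $D_j=\Theta(d^j)$ for fixed $j$. If $\psi_j$ is an orthonormal basis of the harmonics of degree $j$, then
$$\psi_j(x)^\top\psi_j(y)=D_jP_j(\langle x,y\rangle).$$
The Gegenbauer polynomials $P_j$ satisfy $P_0=1$, $P_1(t)=t$, $|P_j|\le P_j(1)=1$ on $[-1,1]$, and
$$tP_j(t)=\frac{j+d-2}{2j+d-2}P_{j+1}(t)+\frac{j}{2j+d-2}P_{j-1}(t).\tag{A.2}$$
For an isotropic walk, $\mathbb E[\psi_j(x')\mid x,\rho]=P_j(\rho)\psi_j(x)$.

For independent uniform $x,y$, the variables $P_j(\langle x,y\rangle)$ are orthogonal, with second moments $1/D_j$. By hypercontractivity [3], their $L^q$ norms are at most $q^{j/2}D_j^{-1/2}$ for $q\ge2$.

## B Proof of Lemma 4.1

By block inversion, the matrix
$$H=G^{-1}-\frac{G^{-1}e_ie_i^\top G^{-1}}{(G^{-1})_{ii}}$$
is the inverse of $G$ with row and column $i$ deleted, padded with zeros. Hence $f_{-i}=\hat k(\cdot,X)HY$, and
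$$f(x_i')-f_{-i}(x_i')=W_{ii}\,\frac{(G^{-1}Y)_i}{(G^{-1})_{ii}}.$$
Since $e_i^\top H=0$, we also have $f_{-i}(x_i)=e_i^\top GHY=Y_i-(G^{-1}Y)_i/(G^{-1})_{ii}$. Finally, $f(x_i')=(WY)_i$. ∎

## C Useful lemmas

**Lemma C.1.** *Fix positions $s,t\le L$. Let $w_i$ be the value on trajectory $i$ of a complex function with $|w|\le C$. Then*
$$\mathbb E\Big\|\frac1N\sum_iw_i\psi(x_{i,s})\psi(x_{i,t})^\top-\mathbb E\big[w_1\psi(x_{1,s})\psi(x_{1,t})^\top\big]\Big\|\to0,$$
*uniformly over such functions.*

*Proof.* Let $\beta=\sup\|\psi\|^2$, and note that $D\le\beta$. The centered summands have norm at most $C\beta$. Both states have law $\mu$, so the variance parameter in (F1) is at most $CN\beta$. The expectation is therefore at most
$$C\Big(\sqrt{\beta\log(2D)/N}+\beta\log(2D)/N\Big)\to0.\qquad∎$$

Taking $w=1$ and $s=t$ shows that $\Psi^\top\Psi/n$ and $\Psi'^\top\Psi'/n$ equal $I+o(1)$. The same holds for $\tilde\Psi^\top\tilde\Psi/N$. Consequently,
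$$\|\Psi\|,\|\Psi'\|,\|\tilde\Psi\|,\|U\|=O(\sqrt N),\qquad\|\Psi^\#\|=O(N^{-1/2}),\qquad\|W_0\|=O(1).\tag{C.1}$$

**Lemma C.2.** *Divide the list $(X,X',\tilde X)$ into $2N$ independent groups, one per trajectory and one per test point. Let $\Delta$ be $T$ with all within-group entries set to zero. Then $\mathbb E\|\Delta\|\to0$ and $\|T\|=O(1)$.*

*Proof.* We decouple as in [24]. Groups have at most $2L$ entries and $\xi$ is bounded, so $\|T\|\le C+\|\Delta\|$.

For a set $\mathcal I$ of groups, let $\Xi_{\mathcal I}$ have the features $\xi$ of their points as rows. A uniformly random $\mathcal I$ contains $i$ and omits $j\ne i$ with probability $1/4$. Jensen's inequality thus gives
$$\mathbb E\|\Delta\|\le4\max_{\mathcal I}\mathbb E\|\Xi_{\mathcal I}\Xi_{\mathcal I^c}^*\|.$$

Fix $\mathcal I$ and condition on the groups outside it. The matrices $Z_i=\Xi_{\mathcal I^c}\Xi_i^*\Xi_i\Xi_{\mathcal I^c}^*$, for $i\in\mathcal I$, are then independent, and their sum has norm $\|\Xi_{\mathcal I}\Xi_{\mathcal I^c}^*\|^2$. Every point has law $\mu$, so the conditional expectations satisfy
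$$\Big\|\sum_{i\in\mathcal I}\mathbb EZ_i\Big\|\le CN\|\mathbb E_\mu[\xi\otimes\xi]\|\,\|\Xi_{\mathcal I^c}\|^2,\qquad\|\Xi_{\mathcal I^c}\|^2\le C+\|\Delta\|.$$

Also, $\|Z_i\|\le CNu^2$, where $u$ is the largest absolute entry of $\Xi_{\mathcal I}\Xi_{\mathcal I^c}^*$. Choose one position for the trajectories in $\mathcal I$ and one for those outside it. Together with the test points, this selects $2N$ independent samples from $\mu$. There are boundedly many such choices, so Assumption 2(3) gives $N\log N\,\mathbb Eu^2\to0$, uniformly in $\mathcal I$.

Applying (F2) and removing the conditioning yields $(\mathbb E\|\Delta\|)^2\le o(1)(1+\mathbb E\|\Delta\|)$, which proves the claim. ∎

**Lemma C.3.** *We have $\varepsilon:=\|(\mathbf K+I)^{-1/2}(\hat{\mathbf K}-\mathbf K)(\mathbf K+I)^{-1/2}\|=o(1)$.*

*Proof.* Only the random dictionary needs an argument. Condition on the points, and let $\mathbf K_j$ be the Gram matrix of $\phi(\cdot,w_j)$. Apply (F2) to
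$$Z_j=p^{-1}(\mathbf K+I)^{-1/2}\mathbf K_j(\mathbf K+I)^{-1/2}.$$
Here $v\le1$ and $\|Z_j\|\le p^{-1}\operatorname{tr}\mathbf K_j$. The trace has sub-exponential norm at most $CN$. Hence $b\le CN\log N\log p/p\to0$. ∎

**Proposition C.4.** *W.h.p. $G$ is invertible. With $\tilde W=\hat k(\tilde X,X)G^{-1}$, we have*
$$W=W_0+o(1),\qquad\tilde W=\tilde\Psi\Psi^\#+o(1).$$
*For pairs, we also have $G^{-1}=I-\Pi+o(1)$.*

*Proof.* Let $J$ select the first $n$ columns, and let $K=k(X,X)$. By (A.1) and Lemma C.2,
$$TJ+\tau J=\begin{bmatrix}\mathbf S\\\mathbf S'\\0\end{bmatrix}+o(1).\tag{C.2}$$
Therefore, w.h.p., $K+\tau I\succeq\omega\Pi+cI$, where $\omega=N\lambda_{\min}(\Lambda)/2\to\infty$. In particular, $K+I\preceq C(K+\tau I)$. Lemma C.3 then gives, w.h.p.,
$$G\succeq K+\tau I-\varepsilon(K+I)\succeq\tfrac12(K+\tau I).$$
It follows that
$$\|G^{-1}(K+I)G^{-1}\|=O(1),\qquad\|\Pi G^{-1}\|\le\|\Pi G^{-1/2}\|\,\|G^{-1/2}\|=O(\omega^{-1/2}).\tag{C.3}$$

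Now let $Z$ be any matrix, possibly random, with $\|Z\|=O(1)$ and $Z\boldsymbol\Psi=0$. Then $Z\mathbf K=ZT$, and
$$\|Z(\hat{\mathbf K}-\mathbf K)JG^{-1}\|\le\varepsilon\,\|Z(T+I)Z^\top\|^{1/2}\,\|G^{-1}(K+I)G^{-1}\|^{1/2}=o(1).$$
Combining this with (C.2) gives
$$Z\begin{bmatrix}I\\W\\\tilde W\end{bmatrix}=Z(\hat{\mathbf K}J+\tau J)G^{-1}=Z\begin{bmatrix}\mathbf S\\\mathbf S'\\0\end{bmatrix}G^{-1}+o(1).\tag{C.4}$$

We apply (C.4) three times. Each time we use (C.1), (C.3), and the identities $\Psi^\#\Psi=I$ and $\Psi^\#\mathbf S=\Psi^\#\mathbf S\Pi$.

- With $Z=[-W_0,\ I,\ 0]$, we get $W-W_0=-U\Psi^\#\mathbf S\,\Pi G^{-1}+o(1)=o(1)$.
- With $Z=[-\tilde\Psi\Psi^\#,\ 0,\ I]$, we get $\tilde W-\tilde\Psi\Psi^\#=-\tilde\Psi\Psi^\#\mathbf S\,\Pi G^{-1}+o(1)=o(1)$.
- For pairs, $\mathbf S=I$. With $Z=[I-\Pi,\ 0,\ 0]$, we get $I-\Pi=(I-\Pi)G^{-1}+o(1)=G^{-1}+o(1)$. ∎

Since $U\Psi^\#$ has bounded norm and rank at most $D=o(N)$, the proposition implies
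$$\|W\|=O(1),\qquad\|W-\Gamma\|_F^2=o(N).\tag{C.5}$$

**Lemma C.5.** *Parts (b)–(d) of Theorem 1 hold for both sampling schemes.*

*Proof.* On a set that avoids the bulk, define
$$\hat M(\lambda)=\frac1N\Psi^\top(\lambda\mathbf S-\mathbf S')^{-1}(\lambda\Psi-\Psi').$$
Its expectation is $M(\lambda)$. Apply Lemma C.1 with the entries of $(\lambda S_i-S_i')^{-1}$ as weights. This gives $\mathbb E\|\hat M(\lambda)-M(\lambda)\|\to0$, uniformly in $\lambda$. By the resolvent identity and (C.1), both functions are $O(1)$-Lipschitz on the set. A finite net therefore gives $\sup_\lambda\|\hat M-M\|=o(1)$.

Set $R=(\lambda I-\Gamma)^{-1}=\mathbf S(\lambda\mathbf S-\mathbf S')^{-1}$ and $H=\Psi^\top\mathbf S^{-1}\Psi/N$. The matrices $R$, $H$ and $H^{-1}$ are $O(1)$. Since $\lambda\Psi-\Psi'=(\lambda I-\Gamma)\Psi-U$, we have
$$I-\Psi^\#RU=H^{-1}\hat M(\lambda).\tag{C.6}$$
The matrix determinant lemma and the Woodbury formula now give
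$$\det(\lambda I-W_0)=\det(\lambda I-\Gamma)\,\frac{\det\hat M(\lambda)}{\det H},\tag{C.7}$$
$$(\lambda I-W_0)^{-1}=R+RU\hat M(\lambda)^{-1}H\Psi^\#R.$$

(b) On a regular set, $\hat M^{-1}$ is uniformly $O(1)$, and hence so is $(\lambda I-W_0)^{-1}$. Thus, w.h.p., both
$$M+u(\hat M-M)\qquad\text{and}\qquad\lambda I-W_0-u(W-W_0)$$
are invertible on the set for all $u\in[0,1]$. Take $u=1$.

(c) Apply the last statement to the boundary of the disk. The determinants of both families are analytic near the disk and do not vanish on its boundary. By the argument principle, their numbers of zeros inside do not depend on $u$. Since $\det(\lambda I-\Gamma)$ has no zero in the disk, (C.7) shows that the two counts agree.

(d) Choose a unit vector $a$ with $M(\lambda)a\to0$, and set $v=RUa$. By (C.6), $\Psi^\#v=a+o(1)$, so $\|v\|\ge c\sqrt N$ w.h.p. Also,
$$(\lambda I-W_0)v=UH^{-1}\hat M(\lambda)a=o(\sqrt N).$$
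Proposition C.4 completes the proof. ∎

## D Proofs for snapshot pairs

**Proof of Theorem 1.** Here $\Gamma=\operatorname{diag}(\gamma_i)$ is Hermitian, so (a) follows from (F3) and (C.5). The remaining parts are Lemma C.5. ∎

**Proof of Theorem 2.** Set $\hat B_t=\Psi^+W_0^t\Psi$ and $E_t=(I-\Pi)W_0^t\Psi$. Then $\hat B_0=I$ and $E_0=0$. By (4.1), $W_0^t\Psi=\Psi'\hat B_{t-1}+\Gamma E_{t-1}$, so
$$E_t=\Psi'\hat B_{t-1}-\Psi\hat B_t+\Gamma E_{t-1}=\sum_{s=0}^{t-1}\Gamma^s\big(\Psi'\hat B_{t-1-s}-\Psi\hat B_{t-s}\big).$$
Multiply by $\Psi^+$ and use $\Psi^+E_t=0$. This shows that $\hat B_t$ obeys (5.3), with $A_s$ replaced by $\Psi^+\Gamma^s\Psi'$ (including $A_0=A$) and $\Sigma_s$ by $\Psi^+\Gamma^s\Psi$. By Lemma C.1, each replacement is an $o(1)$ change to a matrix of norm at most one. Induction gives $\hat B_t=B_t+o(1)$.

Since $\Psi'=W_0\Psi$, Proposition C.4 shows that the vector of forecasts on $\tilde X$ is
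$$\tilde WW^{t-1}\Psi'a=\tilde\Psi B_ta+o(\sqrt N).$$
The errors $e_1,\dots,e_N$ at the test points are exchangeable. By concavity,
$$\mathbb E\min(1,e_1^2)\le\mathbb E\min\Big(1,\frac1N\sum_ie_i^2\Big)\to0.$$
This proves the first claim.

For the second claim, suppose that $B_u=A^u+o(1)$ for all $u<t$. Then (5.3) gives
$$B_t-A^t=\sum_{s=1}^{t-1}(A_s-\Sigma_sA)A^{t-1-s}+o(1).$$
The last term of the sum is $A_{t-1}-\Sigma_{t-1}A$, so both implications follow by induction. ∎

**Proof of Theorem 3.** The diagonal entries of $\Pi$ and $U\Psi^+$ have absolute value at most $2\sup\|\psi\|^2\,\|(\Psi^\top\Psi)^{-1}\|=o(1)$. By Proposition C.4, $W_{ii}=\gamma_i+o(1)$ and $(G^{-1})_{ii}=1+o(1)$, uniformly in $i$. Therefore
$$W^{\rm loo}=W_0-\Gamma(I-\Pi)+o(1)=\Psi'\Psi^++o(1),$$
whose norm is $1+o(1)$. The matrix $\Psi'\Psi^+$ is $W_0$ with $\gamma=0$. The proofs of Theorems 1 and 2 use $W$ only through its approximation by $W_0$, so they apply unchanged. ∎

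**Proof of Lemma 5.1.** Iterating (A.2) gives $t^m=\sum_{j\le m}\pi_{m,j}P_j(t)$, where $\pi_{m,j}\ge0$, $\sum_j\pi_{m,j}=1$, and $\pi_{m,m}\to1$ for fixed $m$. In particular, $P_j(t)\to t^j$ uniformly on $[-1,1]$.

Thus $k=\sum_jb_jP_j$, with $b_j=\sum_mc_m\pi_{m,j}\ge0$ and $\sum_jb_j=\sum_jc_j$. By dominated convergence, $b_j\to c_j$.

Let $\psi=(\psi_j)_{j\le\ell}$ and $\xi=(\sqrt{b_j/D_j}\,\psi_j)_{j>\ell}$. Before normalization,
$$\|\psi\|^2=D=O(d^\ell),\qquad\lambda_{\min}(\Lambda)=\min_{j\le\ell}\frac{b_j}{D_j}\ge cd^{-\ell},\qquad\|\mathbb E_\mu[\xi\otimes\xi]\|\le Cd^{-\ell-1}.$$
Moreover, with $t=\langle x,y\rangle$, we have uniformly
$$\langle\xi(x),\xi(y)\rangle=k(x,y)-\sum_{j\le\ell}b_jP_j(t)\to\sum_{j>\ell}c_jt^j.$$

For condition 3, split $\sum_{j>\ell}b_jP_j$ after degree $3\ell+3$. Hypercontractivity with $q=\log d$ bounds the expected maximal square of the first part by
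$$C(4N^2)^{2/q}q^{3\ell+3}d^{-\ell-1}\le C(\log d)^{3\ell+3}d^{-\ell-1}.$$
For the second part, bounding the maximum by the sum gives $CN^2/D_{3\ell+4}\le Cd^{-\ell-2}$.

Divide $k$ and $\tau$ by $\tau+\sum_{j>\ell}c_j$. All three conditions now follow from the assumed ranges of $N$ and $\tau$. ∎

**Proof of Corollary 5.2.** By Appendix A.1, the matrices $A_s$, $\Sigma_s$ and $M(\lambda)$ are block diagonal and scalar on each space of harmonics. On degree one, $B_1=\mathbb E\rho$ and $B_2=(\mathbb E\rho)^2+\operatorname{Cov}(\gamma(\rho),\rho)$. The function $\gamma$ is strictly increasing on $[0,1]$, so the covariance is positive. This proves (a).

On degree $j\le\ell$, $M(\lambda)$ equals $\mathbb E[(\lambda-P_j(\rho))/(\lambda-\gamma(\rho))]$. Away from the bulk, this converges locally uniformly to
$$m_j(\lambda)=1-\mathbb E\left[\frac{\rho^j-\gamma(\rho)}{\lambda-\gamma(\rho)}\right].$$
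We have $\gamma(\rho)\le\rho^{\ell+1}$ and $\mathbb P(0<\rho<1)>0$. Hence, on $(\gamma_{\max},\infty)$, we have $m_j'>0$ and $m_0<m_1<\dots<m_\ell$. A zero $\hat\lambda_j$ in this interval is therefore unique, simple, and not shared with another degree. Hurwitz's theorem and Theorem 1(c) give the count $D_j$.

At this zero, $\hat\lambda_j=\mathbb E[\rho^jw(\rho)]/\mathbb E[w(\rho)]$, where $w=1/(\hat\lambda_j-\gamma)$ is positive and strictly increasing. Thus $\hat\lambda_j>\mathbb E\rho^j$.

Finally, if $\lambda=\mathbb E\rho^j>\gamma_{\max}$, then $m_j(\lambda)=-\operatorname{Cov}(\rho^j,1/(\lambda-\gamma(\rho)))<0$. Since $m_j\to1$ at infinity, a zero exists. ∎

**Proof of Corollary 5.3.** (a) Let $|\lambda|>1$, let $a\in\mathbb C^D$ be a unit vector, and let $g=\psi^\top a$. Set
$$w=\tfrac12\big(|g(x)|^2+|g(x')|^2\big),\qquad u=\operatorname{Re}\big(\overline{g(x)}g(x')\big)/w\in[-1,1],$$
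with $u=0$ if $w=0$. Reversibility and the symmetry of $\gamma$ give
$$a^*M(\lambda)a=\mathbb E\Big[w\,\frac{\lambda-u}{\lambda-\gamma}\Big],\qquad\mathbb Ew=1.$$

The quantity $\operatorname{Re}[(\lambda-u)(\bar\lambda-\gamma)]$ is affine in each of $u$ and $\gamma$. At the corners of $[-1,1]^2$ it equals $|\lambda\pm1|^2$ or $|\lambda|^2-1$, so it is at least $(|\lambda|-1)^2$ throughout. Therefore
$$\operatorname{Re}\,a^*M(\lambda)a\ge\Big(\frac{|\lambda|-1}{|\lambda|+1}\Big)^2.$$
Every annulus $\{1+\epsilon\le|\lambda|\le C\}$ is thus regular. Theorem 1(b) and $\|W\|=O(1)$ give the claim.

(b) The rotations $x\mapsto e^{\mathrm i\theta}x$ act unitarily on the complex polynomials of degree at most $\ell$. This space splits orthogonally into eigenspaces with characters $e^{\mathrm ij\theta}$, for $|j|\le\ell$. The eigenspace $j=1$ contains the $d/2$ complex coordinates.

We have $\langle x,x'\rangle=\cos\theta$ and $\gamma(0)=0$. With $\eta=\gamma(\cos\vartheta)$, the matrix $M(\lambda)$ acts on eigenspace $j$ as
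$$m_j(\lambda)=\frac{\lambda-e^{\mathrm ij\vartheta}}{2(\lambda-\eta)}+\frac{\lambda-(-\mathrm i)^j}{2\lambda}.$$
Away from $\{0,\eta\}$, the zeros of $m_1$ are those of
$$\lambda(\lambda-e^{\mathrm i\vartheta})+(\lambda+\mathrm i)(\lambda-\eta).$$
At $\vartheta=0$ this polynomial equals $(\lambda-1)(2\lambda+\mathrm i)$. Since $\sum_jjc_j<\infty$, we have $\eta=1-O(\vartheta^2)$. The simple zero at $1$ therefore moves to
$$\lambda_*=1+\frac{\mathrm i\vartheta}{2+\mathrm i}+O(\vartheta^2)=1+\frac{1+2\mathrm i}{5}\,\vartheta+O(\vartheta^2).$$
The $m_j$ are finitely many non-zero rational functions that do not depend on $d$. Every small enough circle around $\lambda_*$ is thus regular, and Theorem 1(c) gives at least $d/2$ eigenvalues inside it.

For the deterministic version, write $z_j$ for the complex coordinates of $x$, and let
$$s(x)=\prod_{j=1}^{2\ell+1}\operatorname{sign}\big(|z_{2j-1}|-|z_{2j}|\big).$$
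Use $\theta=\vartheta$ if $s(x)=1$, and $\theta=-\pi/2$ otherwise. Since $s$ is invariant under the rotations, this map is invertible and preserves $\mu$.

A monomial of degree at most $2\ell$ omits one of the $2\ell+1$ coordinate pairs. Swapping that pair preserves the monomial and flips $s$. Hence $s$ is orthogonal to all polynomials of degree at most $2\ell$. Writing the indicators of the two branches as $(1\pm s)/2$ in (5.2) shows that $M$ is unchanged. ∎

## E Proofs for trajectories

**Proof of Theorem 4.** The statements on outliers are Lemma C.5. For the bulk, let $\nu$ be the empirical eigenvalue distribution of $W$, and let $\chi(\lambda)=\det(\lambda I-S'S^{-1})$. The measure $\nu$ is supported in a fixed disk w.h.p.

By (C.5) and telescoping, $\|q(W)-q(\Gamma)\|_F^2=o(N)$ for every fixed polynomial $q$. The Cayley–Hamilton theorem gives $\chi(\Gamma)=0$. Schur's inequality then yields
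$$\int|\chi|^2\,d\nu\le\frac1n\|\chi(W)\|_F^2=o(1).$$
So $\nu$ puts mass $o(1)$ outside any fixed neighborhood of the zeros of $\chi$.

Let $z$ be a zero of multiplicity $m$. Choose a polynomial $q$ equal to one at $z$ and to zero at the other zeros. Then
$$\int q\,d\nu=\frac1n\operatorname{tr}q(W)=\frac1n\operatorname{tr}q(\Gamma)+o(1)=\frac mL+o(1).$$
This identifies the limiting mass at $z$. ∎

**Proof of Corollary 6.1.** For $L=1$, $M(\lambda)$ equals $(\lambda-P_j(r))/(\lambda-\gamma(r))$ on degree $j$. We have $\gamma(r)\le r^2<r$, $P_j(r)\to r^j$, and $D_1=d$. Theorem 1(c) gives exactly $d$ eigenvalues in every small enough fixed disk around $r$.

Now let $L=2$. Concentration on the sphere and a union bound give $\langle x_{i,0},x_{i,2}\rangle=r^2+o(1)$, uniformly in $i$. So Assumption 4 holds with $\eta_1=\gamma(r)$ and $\eta_2=\gamma(r^2)$.

The function $\gamma$ is a convex combination of powers $t^m$ with $m\ge2$. Therefore
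$$0<\eta_1<r,\qquad\eta_2<r\eta_1,\qquad1-2\eta_1+\eta_2>0.\tag{E.1}$$

We have
$$\lambda S-S'=\begin{pmatrix}\lambda-\eta_1&\lambda\eta_1-1\\\lambda\eta_1-\eta_2&\lambda-\eta_1\end{pmatrix},$$
with determinant
$$\Delta(\lambda)=(\lambda-\eta_1)^2+(1-\lambda\eta_1)(\lambda\eta_1-\eta_2).$$
By (E.1), $\Delta(r)>0$, so a small disk around $r$ avoids the bulk.

On degree $j$, $\mathbb E[\psi_j(x_s)\psi_j(x_t)^\top]=P_j(r)^{|s-t|}I$, and different degrees are uncorrelated. Put $a=r^j$. By (6.1), on degree $j$ the matrix $\Delta(\lambda)M(\lambda)$ is a scalar that converges, uniformly near $r$, to
$$q_j(\lambda)=(\lambda-a)\big[2(\lambda-\eta_1)+a(1-\lambda\eta_1)\big]+(\lambda\eta_1-\eta_2)(1-\lambda a).$$
For $j\ge1$ and $\lambda=r$, the first term is non-negative and the second is positive, by (E.1). For $j=0$,
$$q_0(r)=(r-1)\big[2r(1-\eta_1)+1-2\eta_1+\eta_2\big]<0.$$
Hence no $q_j$ with $j\le\ell$ vanishes at $r$, and a small fixed disk around $r$ is regular. By Theorem 4, it contains no eigenvalue of $W$ w.h.p. ∎
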